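# A Short Convergence Proof for Proto-EVFL via a Joint Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proto-EVFL is a vertical federated learning method whose training is modeled as a bi-level problem. Guo et al. state a bound on its average squared gradient for every upper step size $\eta'<1/(2L_0)$. We give a short, self-contained analysis in which the lower iterate and its Jacobian form a single state that contracts in a weighted norm. The published bound is false in part of its stated range. Under the original assumptions, with the original batch size and number $\tau$ of local steps, we prove it unchanged for $c\sqrt\epsilon\le\eta'\le1/(2\tau L_0)$. Two examples show that both ends of this interval have the right order. On the whole stated range we prove the bound with one term corrected, and the correction has the optimal order as the domain diameter tends to zero. The announced rate $1/\sqrt T$ follows.

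## I. Introduction

In vertical federated learning (VFL), several parties hold different features of a population, and one active party holds the labels. Proto-EVFL [1] alternates between $\tau$ stochastic updates of the parties' feature extractors and $\tau$ stochastic updates of the active party's model. Its main theoretical result, [1, Theorem 1], bounds the average squared gradient of the resulting bi-level objective.

**Limitations of Existing Proofs.** The argument in [1] imports a smoothness lemma from [2] and a tracking bound for stochastic gradient descent (SGD) from [3]. It inserts the tracking bound into a second recursion for the Jacobian, evaluates a convolution of geometric sequences, and introduces virtual lower-level runs. It also has four defects:

1. Its Proposition 1 divides by $1-\frac{2\alpha}{L_2+\alpha}-\frac{L_2-\alpha}{L_2+\alpha}$, which is zero.
2. Its Proposition 2 compares two total derivatives without accounting for their different Jacobians.
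3. The last step divides only one term of the right-hand side by $\eta'/2-L_0\eta'^2$.
4. An error of order $1/B$ is counted as $\mathcal O(\epsilon)$, although the batch size $B$ has order $\epsilon^{-1/2}$.

**Proposed Proof.** We put one norm on the pair formed by the lower iterate and its Jacobian. The error of an update direction is at most the distance from this pair to its exact value, plus sampling noise. A single scalar recursion controls that distance, and the descent inequality finishes the proof.

**Main Contributions:**

- We prove a bound for all $\tau$, $B$ and $T$ from calculus and elementary moment inequalities. No result on bi-level optimization or SGD is imported.
- We deduce the published inequality on the interval above, its corrected form on the whole range, and the rate $1/\sqrt T$. For $\eta'\le1/(2\tau L_0)$, our bound has no term that persists as $B,\tau,T\to\infty$.
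- We show by one-dimensional examples that the statement in [1] cannot be proved as printed.

## II. Related Work

### A. Iterative Differentiation

Convergence of the derivatives of a contractive iteration goes back to Gilbert [4]. Non-asymptotic bounds appear in Grazzi et al. [5] and in Ji, Yang and Liang [3, Lemma 6 and Theorem 2]. The latter is the closest predecessor of both [1] and this paper. Mehmood, Knoll and Ochs [6] give a compact recent treatment, which bounds the iterate error first and then sums its effect on the Jacobian. Zhang and Razaviyayn [7] work through the smoothness of the unrolled objective. These analyses of iterative differentiation are deterministic. The algebraic splittings in our Lemma 1 are standard in this literature, and smoothness of the bi-level objective is due to Ghadimi and Wang [2].

### B. Derivatives of SGD

Sow, Ji and Liang [8] bound the Jacobian error of mini-batch SGD at the step size used here. Iutzeler, Pauwels and Vaiter [9] develop a bound for inexact SGD with smaller steps and apply it twice, to the iterates and then to their derivatives. We need no separate analysis of the iterates, and we also treat repeated upper steps with an outdated lower state.

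### C. Joint Errors and Outdated Information

Treating a map and its derivative as one triangular system is the viewpoint of the fiber contraction theorem [10]. Reweighting such a system to make it contract is a classical device. Ji et al. [11] use a joint error for approximate implicit differentiation. Bounding staleness by the lengths of the intervening steps is familiar from local SGD [12], and cancelling it against the decrease of the objective is familiar from lazy Hessian methods [13]. We also use Landau's interpolation argument [14]. Our contribution is to combine these tools into a short proof, together with the corrected statement and the counterexamples.

## III. Problem Definition

Write $x\in\mathbb R^p$ for the active party's parameters, $y\in\mathbb R^n$ for the extractor parameters, and $z=(x,y)$. In [1] these are $\Theta$, $\mathcal E$ and $\mathcal Z$. The upper loss is $f(z;\xi)$ and the lower loss is $g(z;\zeta)=l(z;\zeta)+\frac\varphi2\|y\|^2$.

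Omitting the sample argument denotes the average over the finite data set. An argument $\mathcal B$ denotes the average over a batch of $B$ independent uniform samples, and every step draws a fresh batch. Vector norms are Euclidean and matrix norms are operator norms. The problem is

$$
\min_x F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_y g(x,y).
$$

Put $G=\nabla_x\nabla_y g\in\mathbb R^{p\times n}$ and $H=\nabla_y^2g$. A *state* is a pair $w=(y,J)$ with $J\in\mathbb R^{p\times n}$. Define

$$
D(x,w)=\nabla_xf(z)+J\nabla_yf(z),\qquad R(x,w)=G(z)+JH(z).
$$

Round $t$ starts from $x_t=x_t^0$, the current value of $y$, and $J=0$. It first performs $\tau$ lower steps

$$
y^+=y-\eta\nabla_yg(x_t,y;\mathcal B),\qquad J^+=J-\eta R(x_t,w;\mathcal B),\tag{1}
$$

which end at a state $w_t=(y_t,J_t)$. The second update is the derivative of the first with respect to $x_t$. The round then performs $\tau$ upper steps

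$$
x_t^{j+1}=x_t^j-\eta'd_t^j,\qquad d_t^j=D(x_t^j,w_t;\mathcal B_t^j),\qquad x_{t+1}=x_t^\tau.\tag{2}
$$

The direction $d_t^j$ is the total derivative used in the proof in [1]. That paper writes it out only for $j=0$, and we keep $J_t$ for the rest of the round. Section V-C covers the readings in which the Jacobian term is dropped.

## IV. Methodology

### A. Overview

Each $x$ has an exact state $w^*(x)$, at which $D$ equals $\nabla F(x)$. Lemma 1 compares an arbitrary state with an exact one. Applied to two exact states, it shows how $w^*$ varies (Lemma 2). Applied along (1), it gives the contraction (Proposition 1).

### B. Convergence Analysis

The assumptions are those of [1].

**Assumption 1. (Lipschitz Condition)** Every $f(\cdot;\xi)$ is $L_1$-Lipschitz.

**Assumption 2. (Smoothness)** Every $f(\cdot;\xi)$ and $g(\cdot;\zeta)$ has an $L_2$-Lipschitz gradient, and every $l(\cdot;\zeta)$ has an $L$-Lipschitz gradient.

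**Assumption 3. (Second Derivatives)** Every $G(\cdot;\zeta)$ is $L_3$-Lipschitz, and every $H(\cdot;\zeta)$ is $L_4$-Lipschitz.

**Assumption 4. (Bounded Variance)** For all $z$, $\mathbb E\|\nabla g(z;\zeta)-\nabla g(z)\|^2\le\sigma^2$.

**Assumption 5. (Bounded Domain)** The lower iterates and all minimizers $y^*(x)$ lie in a set of diameter $\Delta$.

We take $L_1,\Delta>0$ and $F_0:=F(x_0)-\inf F<\infty$. As in [1], let $0<\alpha:=\varphi-L<L_2$, let $\eta=2/(L_2+\alpha)$, and set

$$
L_0=L_2+\frac{2L_2^2+L_1^2L_3}{\alpha}+\frac{L_1L_2L_3+L_1L_2L_4+L_2^3}{\alpha^2}+\frac{L_1L_2^2L_4}{\alpha^3}.
$$

**Definition 1.** The stationarity measure of a run is

$$
A=\frac1{\tau T}\sum_{t=0}^{T-1}\sum_{j=0}^{\tau-1}\mathbb E\|\nabla F(x_t^j)\|^2 .
$$

Theorem 1 of [1] asserts that, for $B$ of order $\epsilon^{-1/2}$, $\tau$ of order $\log(1/\epsilon)$ and $\eta'<1/(2L_0)$,

$$
A\le\frac{F_0}{\tau T(\eta'/2-L_0\eta'^2)}+(\eta'+2\eta'^2L_0)L_2^2\Delta^2\,\frac{\tau-1}{\tau}+\mathcal O(\epsilon).\tag{3}
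$$

The expectation is omitted from the display in [1], but is taken in its proof. To state our result, put

$$
\kappa=\frac{L_2}{\alpha},\qquad r=\frac{\kappa}{\kappa+1},\qquad S=\kappa L_2\Delta+2\sqrt{L_0L_1\Delta}.
$$

**Theorem 1.** Let Assumptions 1–5 hold. There is a constant $C$, depending only on $L_1,\dots,L_4,\alpha,\sigma,\Delta$ and $n$, such that for all $B,\tau,T\ge1$ and $0<\eta'\le1/(2L_0)$,

$$
A\le\frac{2F_0}{\eta'\tau T}+C\Big(r^{2\tau}+\frac1B\Big)+2S^2\,\frac{\tau-1}{\tau}.\tag{4}
$$

If $\eta'\le1/(2\tau L_0)$, the last term can be deleted.

**Corollary 1.** Let $0<\epsilon<1$, $B\ge\epsilon^{-1/2}$ and $\tau\ge\max\{2,\kappa\log(1/\epsilon)\}$. The constants hidden below do not depend on $\eta',B,\tau,T$.

- **(a)** If $c\sqrt\epsilon\le\eta'\le1/(2\tau L_0)$, where $c=2C/(L_2\Delta)^2$, then (3) holds as printed. If $B\ge1/\epsilon$, both the lower limit on $\eta'$ and the middle term of (3) can be dropped.
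- **(b)** For every $\eta'<1/(2L_0)$, (3) holds with its middle term replaced by $3S^2(\tau-1)/\tau$.
- **(c)** With $\epsilon=1/T$ and $\eta'=1/(2\tau L_0)$, we have $A=\mathcal O(1/\sqrt T)$.

We turn to the proofs. Assumption 2 gives $\alpha I\preceq H\preceq L_2I$ for every sample. By the implicit function theorem, $y^*$ is continuously differentiable, with transposed Jacobian $J^*(x)=-GH^{-1}$ evaluated at $z^*(x)=(x,y^*(x))$. The exact state $w^*=(y^*,J^*)$ therefore satisfies

$$
R(x,w^*(x))=0,\qquad D(x,w^*(x))=\nabla F(x).\tag{5}
$$

Set $K=L_3+\kappa L_4$, and measure states in the norm

$$
|w|=\kappa L_2\|y\|+L_1\|J\|.
$$

Given a point $\bar x$, we write $\bar y,\bar J,\bar z,\bar w$ for the values of $y^*,J^*,z^*,w^*$ at $\bar x$.

**Lemma 1.** We have $\|[I\ \ \bar J]\|\le\kappa$. Moreover, for all $x$ and $w$,

$$
\|D(x,w)-D(\bar x,\bar w)\|\le\kappa L_2\|x-\bar x\|+|w-\bar w|,\tag{6}
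$$

$$
\|R(x,w)-R(\bar x,\bar w)-(J-\bar J)H(z)\|\le K\|z-\bar z\|.\tag{7}
$$

Both inequalities also hold with $D$, $R$ and $H$ evaluated on a batch.

**Proof.** The matrix $\begin{bmatrix}G\\H\end{bmatrix}$ is the transposed Jacobian of $\nabla_yg$, so its norm is at most $L_2$. At $\bar z$, multiplying it on the right by $H^{-1}$ gives $\begin{bmatrix}-\bar J\\I\end{bmatrix}$. Hence $\|[I\ \ \bar J]\|^2=1+\|\bar J\|^2\le\kappa^2$.

The expressions inside the norms on the left of (6) and (7) equal

$$
[I\ \ \bar J]\big(\nabla f(z)-\nabla f(\bar z)\big)+(J-\bar J)\nabla_yf(z)
$$

and

$$
G(z)-G(\bar z)+\bar J\big(H(z)-H(\bar z)\big),
$$

respectively. Now apply Assumptions 1–3. ∎

**Lemma 2.** The function $F$ is $L_0$-smooth, and

$$
|w^*(x)-w^*(\bar x)|\le\min\{L_0\|x-\bar x\|,\ S\}.
$$

**Proof.** The map $z^*$ has Jacobian $[I\ \ J^*]^\top$, so it is $\kappa$-Lipschitz. Take $w=w^*(x)$ in (7). Both values of $R$ vanish, which leaves $\alpha\|J^*(x)-\bar J\|\le\kappa K\|x-\bar x\|$. Thus

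$$
\kappa L_2\|x-\bar x\|+|w^*(x)-\bar w|\le\Big(\kappa L_2+\kappa^2L_2+\frac{\kappa L_1K}{\alpha}\Big)\|x-\bar x\|\le L_0\|x-\bar x\|,
$$

where the last step is a term-by-term comparison. This proves the Lipschitz bound. With (5) and (6), it also proves smoothness.

In particular, $J^*$ is $(L_0/L_1)$-Lipschitz. For a unit vector $v$ and $b>0$, Taylor's formula for $y^*(x+bv)-y^*(x-bv)$ and Assumption 5 give

$$
2b\,\|J^*(x)^\top v\|\le\Delta+(L_0/L_1)b^2.
$$

Choosing $b=\sqrt{L_1\Delta/L_0}$ yields

$$
L_1\|J^*(x)\|\le\sqrt{L_0L_1\Delta}.\tag{8}
$$

Together with $\|y^*(x)-\bar y\|\le\Delta$, this gives the bound $S$. ∎

**Proposition 1.** Put $a=\kappa L_2+2L_1K/\alpha$, $C_1=a\Delta+\kappa L_1$ and $C_2=\frac2\alpha(a\sigma+\sqrt n\,\kappa L_1L_2)$. In every round,

$$
\big(\mathbb E|w_t-w^*(x_t)|^2\big)^{1/2}\le C_1r^\tau+C_2/\sqrt B .
$$

**Proof.** Condition on the earlier rounds and let $\bar x=x_t$. The choice of $\eta$ gives $\|I-\eta H(z;\mathcal B)\|\le1-\eta\alpha$ for every $z$ and $\mathcal B$. So the map $y\mapsto y^+$ is $(1-\eta\alpha)$-Lipschitz. Using (7) for the second line below, we obtain

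$$
\begin{aligned}
\|y^+-\bar y\|&\le(1-\eta\alpha)\|y-\bar y\|+\eta\|\nabla_yg(\bar z;\mathcal B)\|,\\
\|J^+-\bar J\|&\le(1-\eta\alpha)\|J-\bar J\|+\eta K\|y-\bar y\|+\eta\|R(\bar x,\bar w;\mathcal B)\|.
\end{aligned}
$$

Let $V=a\|y-\bar y\|+L_1\|J-\bar J\|$, so that $V\ge|w-\bar w|$. Since $L_1K\le a\alpha/2$ and $1-\eta\alpha/2=r$, the weighted sum of the two lines gives

$$
V^+\le rV+\eta N,\qquad N=a\|\nabla_yg(\bar z;\mathcal B)\|+L_1\|R(\bar x,\bar w;\mathcal B)\|.\tag{9}
$$

Both batch averages in $N$ are taken at the fixed exact state, so their summands are independent and centered. The summands of the first have second moment at most $\sigma^2$. Those of the second have the form $[I\ \ \bar J]\begin{bmatrix}G\\H\end{bmatrix}$, hence Frobenius norm at most $\sqrt n\,\kappa L_2$. Therefore $(\mathbb EN^2)^{1/2}\le\alpha C_2/(2\sqrt B)$.

Initially $V\le C_1$. Apply Minkowski's inequality to (9) and iterate $\tau$ times, using $\eta/(1-r)=2/\alpha$. ∎

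**Proof for Theorem 1.** Fix a round and drop $t$ from $x_t^j$ and $d_t^j$. Define

$$
e_j=|w_t-w^*(x^0)|+\|D(x^j,w^*(x^j);\mathcal B_t^j)-\nabla F(x^j)\|,\qquad s_j=|w^*(x^0)-w^*(x^j)|.
$$

Inequality (6) with $x=\bar x=x^j$ gives $\|d^j-\nabla F(x^j)\|\le e_j+s_j$.

Given the past, the batch average in $e_j$ has independent summands with mean $\nabla F(x^j)$ and norm at most $\kappa L_1$. Proposition 1 then gives $(\mathbb Ee_j^2)^{1/2}\le C_1r^\tau+(C_2+\kappa L_1)/\sqrt B$. By Cauchy–Schwarz,

$$
2\,\mathbb Ee_j^2\le C(r^{2\tau}+1/B),\qquad C:=2C_1^2+2(C_2+\kappa L_1)^2.\tag{10}
$$

Smoothness gives $F(x^{j+1})\le F(x^j)-\eta'\langle\nabla F(x^j),d^j\rangle+\frac12L_0\eta'^2\|d^j\|^2$. Using $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and $L_0\eta'\le\frac12$, we get

$$
\|\nabla F(x^j)\|^2\le\frac2{\eta'}\big(F(x^j)-F(x^{j+1})\big)+2e_j^2+\Big[2s_j^2-\tfrac12\|d^j\|^2\Big].\tag{11}
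$$

Since $s_0=0$ and $s_j\le S$, the brackets sum to at most $2(\tau-1)S^2$ over the round. Lemma 2 also gives $s_j\le L_0\eta'\sum_{i<\tau}\|d^i\|$, and so

$$
\sum_{j<\tau}2s_j^2\le2(L_0\eta'\tau)^2\sum_{i<\tau}\|d^i\|^2 .
$$

Hence the brackets have a nonpositive sum when $\eta'\le1/(2\tau L_0)$. Sum (11) over $j$ and $t$, take expectations, apply (10), and divide by $\tau T$. ∎

**Proof for Corollary 1.** We have $r^{2\tau}\le e^{-\tau/\kappa}\le\epsilon$ and $(\tau-1)/\tau\ge\frac12$. The first term of (4) is at most the first term of (3). It remains to account for $C/B\le C\sqrt\epsilon$.

In (a), this is at most $\eta'L_2^2\Delta^2/2$, hence at most the middle term of (3). If $B\ge1/\epsilon$, then $C/B\le C\epsilon$ instead. In (b), use $C\sqrt\epsilon\le S^2/2+C^2\epsilon/(2S^2)$. In (c), Theorem 1 gives $A\le(4L_0F_0+C)/T+C/\sqrt T$. ∎

## V. Counterexamples

The convergence proof is complete. This section shows why its conclusion has to differ from the printed one. Both examples have $p=n=1$, $\varphi=1$, $L=\alpha=\frac12$ and $L_2=\frac32$. Thus $\eta=1$, and every admissible $\eta'$ is less than $1$.

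### A. Large Upper Steps

**Proposition 2.** There are a constant $c_0>0$ and noise-free instances with common constants $L_1,\dots,L_4$ and arbitrarily small $\Delta$, such that $A\ge c_0\Delta$ whenever $\eta'<1/(2L_0)$ and $\tau\ge8/\eta'$.

**Proof.** Fix a smooth $\psi$ whose derivative has compact support and satisfies

$$
|\psi'|\le1,\qquad \psi'=1\text{ on }[-\tfrac12,1],\qquad \psi'=-1\text{ on }[-1,-\tfrac34].
$$

Fix a smooth, compactly supported $\chi$ with $\chi(y)=y$ near $0$ and $\sup|\chi|\cdot\sup|\psi''|\le\frac14$. For small $\delta>0$, let $u(x)=\delta^2\psi(x/\delta)$ and

$$
g(x,y)=\tfrac12y^2-\chi(y)u(x),\qquad f(x,y)=h(x)+y,
$$

where $h'(x)=\max\{-1,\min\{x,1\}\}$.

The Hessian of $\chi(y)u(x)$ has one diagonal entry bounded by $\frac14$, and its other entries are $\mathcal O(\delta)$. The gradients of $G$ and $H$ are bounded uniformly in $\delta$. So Assumptions 1–4 hold with constants independent of small $\delta$.

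For $|y|\le\delta^2\sup|\psi|$ we have $g=\frac12y^2-yu(x)$. Hence $y^*=u$ and $F=h+u$, which is bounded below. Starting from $x_0=\delta$ and $y=0$, every round gives $w_t=(u(x_t),u'(x_t))$. Assumption 5 holds with $\Delta=2\delta^2\sup|\psi|$.

The upper update is

$$
x_t^{j+1}=(1-\eta')x_t^j-\eta'u'(x_t),
$$

which preserves $[-\delta,\delta]$. Suppose $|x_t|\ge3\delta/4$, so that $|u'(x_t)|=\delta$. For $3/\eta'\le j\le\tau$ we have $|x_t^j+u'(x_t)|\le2\delta e^{-3}\le\delta/4$. Therefore $|x_t^j|\ge3\delta/4$ and $|F'(x_t^j)|=|x_t^j|+\delta\ge\delta$.

By induction this holds in every round. It covers at least half of the indices $j<\tau$, so $A\ge\delta^2/2$. ∎

The middle term of (3) is at most $L_2^2\Delta^2/L_0$. Fix $\Delta$ small enough that this is below $c_0\Delta/2$, and fix any admissible $\eta'$. Taking $\epsilon$ small, so that $\tau\ge8/\eta'$, and then $T$ large contradicts (3).

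Multiplying the middle term by a factor independent of $\Delta$ does not repair the inequality. A term of order $\Delta$ is needed, and $S^2=\mathcal O(\Delta)$ as $\Delta\to0$. The choice $\eta'=8/\tau$ shows that the upper limit in Corollary 1(a) has the right order.

### B. Small Upper Steps

**Proposition 3.** There is an instance with $\liminf_{T\to\infty}A\ge1/(432B)$ for all $B$, $\tau$ and $\eta'<1/(2L_0)$.

**Proof.** Let $g(z;\zeta)=\frac12y^2-\zeta y$, with $\zeta$ uniform on $\{-1,1\}$. Let $f(x,y)=h(x+y)$, where $h'(v)=(2v+|v|)/4$ on $[-2,2]$ and $h'$ extends continuously by constants. Start at $x=y=0$.

Then $y^*=0$, $F=h$, $J_t=0$, and $y_t$ is an average of $B$ independent signs. All assumptions hold, with $\sigma=1$ and $\Delta=2$. Since $\mathbb Ey_t^2=1/B$ and $\mathbb Ey_t^4\le3/B^2$, Hölder's inequality gives $\mathbb E|y_t|\ge1/\sqrt{3B}$.

Each $x_t^{j+1}$ is a convex combination of $x_t^j$ and $-y_t$, so the iterates stay in $[-1,1]$. Consequently

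$$
4d_t^j=4h'(x_t^j+y_t)\ge2y_t+|y_t|-3|x_t^j|.
$$

The average of the $d_t^j$ is $(x_0-x_T)/(\eta'\tau T)$, which tends to zero uniformly. Since $\mathbb Ey_t=0$, the average of $\mathbb E|x_t^j|$ has lower limit at least $1/(3\sqrt{3B})$. The claim follows from $|F'(x)|\ge|x|/4$ on $[-1,1]$ and Jensen's inequality. ∎

Take $B=\lceil\epsilon^{-1/2}\rceil$ and $\eta'=o(\sqrt\epsilon)$, and let $T\to\infty$. The left side of (3) is at least of order $\sqrt\epsilon$. The right side is $o(\sqrt\epsilon)$ if its hidden constant is independent of $\eta'$. So the lower limit in Corollary 1(a) also has the right order.

### C. Discussions

**Other readings of the upper step.** The pseudocode in [1] can be read as omitting the Jacobian term. By (8), $|(y_t,0)-w^*(x)|\le S$ for every $x$, so such a step has error at most $e_j+S$. If the term is omitted for $j\ge1$, our proof gives (4) unchanged. If it is omitted for all $j$, the proof gives (4) with $1$ in place of $(\tau-1)/\tau$. We do not claim that the last term can be deleted for these variants.

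Neither reading rescues (3). In the example of Proposition 2, both give $|x_t^j|\le\delta/4$ for $j\ge3/\eta'$. At those points $F'\ge3\delta/4$, so $A\ge\delta^2/4$ when $\tau\ge8/\eta'$.

**One lower step.** In [1] the rate $1/\sqrt T$ is attributed to $\tau=1$, whereas Corollary 1(c) takes $\tau$ of order $\log T$. One lower step is not enough, in agreement with the lower bound in [11]. To see this, use the equally valid constant $L_2=\frac72$ in the example of Proposition 2. Then $\eta=\frac12$, and $\tau=1$ gives $J_t=u'(x_t)/2$. The iterates stay in $[-\delta/2,\delta]$, where $F'\ge\delta/2$.

**Constants.** The single recursion (9) has rate $1-\eta\alpha/2$, while separate recursions give essentially $1-\eta\alpha$ [6]. This costs a constant factor in $\tau$. The dimension $n$ enters only through $C$, because we average the matrix noise in the Frobenius norm.

## VI. Conclusion

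Treating the lower iterate and its Jacobian as one state reduces the convergence analysis of Proto-EVFL to the contraction (9) and the descent inequality (11). The imported lemmas, the convolution estimate and the virtual runs are no longer needed. The argument proves the published bound on a step-size interval whose ends have the right order, a corrected bound on the whole stated range, and the rate $1/\sqrt T$.
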